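# Experimentation and Imitation Find Nash Equilibrium in Strongly Concave Games with Random Roles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can trial and error, followed by copying, lead a population to Nash equilibrium in a game with no special strategic structure? We study the process of Gale and Rosenthal (1999), with one experimenter and a group of imitators, in a population whose members are assigned at random to the roles of an $n$-player game. Action sets are compact and convex. Payoffs are strongly concave in own action, and payoff differences are Lipschitz in the actions of others. We prove that in every such game play converges in probability to the set of exact Nash equilibria, and that the expected fraction of time spent away from this set decays polynomially. No potential, monotonicity, stability or genericity is assumed, and no parameter of the process is sent to zero. The key step is topological: from any profile, finitely many small changes, each profitable on average over the roles, lead exactly to an equilibrium. Convergence need not be almost sure, and it can fail in symmetric games that have no roles.

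## 1 Introduction

Convergence theorems for adaptive play usually take one of two forms. Either the rule is simple and the game is special, or the game is general and the rule has been designed to search for an equilibrium. Gale and Rosenthal (1999), hereafter [GR], found an effect that fits neither pattern. In their model one agent tries random strategies and keeps those that pay better, while the others drift toward what he does. In a symmetric quadratic game with scalar actions and strong strategic substitutes, the equilibrium repels almost every sample path. Even so, the probability of being close to it at date $t$ tends to one, because escapes from its vicinity take infinitely long on average.

That result concerns a one-parameter family of games. In this paper we show that the same two rules solve the learning problem for all smooth, strongly concave games played with random roles.

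We use the standard way of letting one population play an asymmetric game (Selten (1980)). Each agent has a *plan*, which specifies an action for each of the $n$ roles, and he is equally likely to be cast in any of them. The experimenter perturbs his plan at random and keeps the change if it raises his expected payoff against the imitators. The imitators move a fixed fraction of the way toward his plan. The experimenter needs only one payoff comparison per period, and the imitators need none.

Under the concavity and Lipschitz assumptions stated below, we obtain three results.

- Equilibrium is *accessible in the large*. From any plan that is not an equilibrium, a finite sequence of improvements, as small as we please, ends exactly at a Nash equilibrium. This needs only continuity and strict concavity in own action (Theorem 1).

- Every equilibrium, stable or not, is *persistent in the small*. If the experimenter arrives near it with a density bounded below, he stays near it for $T$ periods with probability at least a constant times $T^{\gamma-1}$, where $\gamma>0$ (Proposition 7).

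- Play therefore *converges in probability to the set of Nash equilibria*, from every initial state, for every speed of imitation and every width of the search window. The expected fraction of the first $T$ periods that the experimenter spends outside a given neighborhood of that set is $O(T^{-\gamma})$ (Theorem 10).

The result covers games with several equilibria, with a continuum of them, with equilibria on the boundary, and with best-reply dynamics that cycle. Applied to an arbitrary finite game with an entropic cost of control, it gives convergence to the set of logit equilibria.

The second result extends the mechanism of [GR]. The first has no counterpart there, and it is the main difficulty. In two or more dimensions, improvements might circulate forever in a ring that surrounds the equilibria, and in symmetric games without roles this does happen (Section 5.1). We show that roles exclude it. The set of reachable plans meets every product of convex sets in a connected set. This forces its closure to be a retract of the space of plans, and Brouwer's theorem then applies.

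Two limitations should be kept in view. There is a single experimenter, and he adds up his payoffs across roles, so the process is not one in which $n$ separate players search independently. Also, the convergence is in probability and is to a set. We do not determine which equilibrium is played when there are several.

Sections 2, 3 and 4 establish the three results in turn. Section 5 contains counterexamples to two natural strengthenings and a review of related work. We close this section by defining the model.

Role $i=1,\dots,n$ has a compact convex action set $A_i\subset\mathbb R^{d_i}$ with nonempty interior. Put $A=\prod_iA_i$ and $D=\sum_id_i$. Norms are Euclidean, and open sets and neighborhoods in $A$ are relative to $A$. The payoff functions $u_i:A\to\mathbb R$ are continuous and satisfy two conditions.

**(C)** For some $c>0$, the function $x_i\mapsto u_i(x_i,y_{-i})+c|x_i|^2$ is concave for all $i$ and $y_{-i}$.

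**(L)** For some $L<\infty$, all $i$, and all $x,z,y,y'\in A$,
$$\big|[u_i(z_i,y_{-i})-u_i(x_i,y_{-i})]-[u_i(z_i,y'_{-i})-u_i(x_i,y'_{-i})]\big|\le L\,|z_i-x_i|\,|y_{-i}-y'_{-i}|.$$

Both hold if the payoffs are $C^2$ on a neighborhood of $A$ and each has a negative definite Hessian in own action. Let $N\subset A$ be the set of Nash equilibria. It is nonempty and compact.

An agent with plan $x\in A$, matched with agents whose plan is $y\in A$, has expected payoff $u(x,y)/n$, where
$$u(x,y)=\sum_{i=1}^n u_i(x_i,y_{-i}).$$
Let $X_t$ be the experimenter's plan and $Y_t$ the imitators' common plan. The Markov chain $\Phi_t=(X_t,Y_t)$ on $A\times A$ evolves by
$$Y_t=\lambda X_{t-1}+(1-\lambda)Y_{t-1},$$
$$X_t=\begin{cases}X_{t-1}+\omega_t&\text{if }X_{t-1}+\omega_t\in A\text{ and }u(X_{t-1}+\omega_t,Y_t)>u(X_{t-1},Y_t),\\ X_{t-1}&\text{otherwise.}\end{cases}$$
In the first case we say that there is a *success* at date $t$. Here $0<\lambda\le1$, and the $\omega_t$ are i.i.d. with a density $q$ on $\mathbb R^D$. We assume that, for some positive constants $\underline q$, $\bar q$ and $W$,
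$$q(\omega)=q(-\omega)\le\bar q\ \text{ for all }\omega,\qquad q(\omega)\ge\underline q\ \text{ for }|\omega|<W.$$
The uniform search window of [GR], of any width, is an example.

## 2 Accessibility in the Large

Suppose that the imitators have caught up with an experimenter whose plan is $x$. His gain from switching to $z$ is then
$$\Psi(z,x)=u(z,x)-u(x,x)=\sum_i\big[u_i(z_i,x_{-i})-u_i(x)\big].$$
This is the function of Nikaido and Isoda (1955). Write $x\to z$ if $|z-x|<W$ and $\Psi(z,x)>0$.

**Theorem 1** *Suppose that each $u_i$ is continuous and strictly concave in own action, and let $W>0$. For every $x^0\in A\setminus N$ there is a finite path $x^0\to x^1\to\dots\to x^l$ with $x^l\in N$.*

The proof takes up the rest of this section. Call two plans *adjacent* if they differ in exactly one role. The following facts are immediate.

**(F1)** The relation $\to$ is open in $A\times A$.

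**(F2)** The set $\{z:x\to z\}$ is convex, and it is nonempty exactly when $x\notin N$. If $0<|z-x|<W$ and $\Psi(z,x)\ge0$, then $x\to p$ for every $p$ in the open segment $(x,z)$.

**(F3)** If $x$ and $z$ are adjacent, then $\Psi(z,x)=-\Psi(x,z)$.

Fact (F3) holds because the payoff in role $i$ does not depend on what other agents would have done in role $i$.

Fix $x^0\notin N$. Let $O$ be the set of endpoints of paths of length at least one from $x^0$, and let $K$ be its closure. By (F1) and (F2), $O$ is nonempty and open. It is also connected: the set $\{z:x^0\to z\}$ is convex, and $[x,z]\subset O$ whenever $x\in O$ and $x\to z$. We must show that $O$ meets $N$.

### 2.1 Staircases

A *box* is a product $Q=\prod_iQ_i$ of nonempty compact convex sets $Q_i\subset A_i$, which may have empty interior. The components of $O\cap Q$ are open in $Q$ and path connected.

**Lemma 2** *Let $Q$ be a box, $U$ a component of $O\cap Q$, and $x\in\overline U$.*

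*(a) If $z\in Q$ and $x\to z$, then $z\in U$.*

*(b) If $z\in K\cap Q$ is adjacent to $x$ and $|z-x|<W$, then $(x,z)\subset U$, and so $z\in\overline U$.*

**Proof:** (a) By (F1) there is an $x'\in U$ with $x'\to z$. By (F2), $[x',z]\subset O\cap Q$.

(b) If $\Psi(z,x)\ge0$, apply (F2) and (a). Otherwise $z\to x$ by (F3), so $z\to p$ for all $p\in(z,x]$. Part (a), applied to the box $A$ and its component $O$, gives $(z,x]\subset O\cap Q$. Since $U$ is closed in $O\cap Q$, it contains $x$, and hence all of $(z,x]$. ∎

A *staircase* from $x$ to $z$ is a sequence $x=w^0,w^1,\dots,w^n=z$ obtained by replacing $x_i$ with $z_i$ one role at a time, in some order. We say that it lies in a set if its vertices $w^k$ do. It lies in every box that contains $x$ and $z$.

**Lemma 3** *Let $Q$ be a box with nonempty interior in $\mathbb R^D$ and diameter less than $W$, and let $U$ be a component of $O\cap Q$. Any two points of $\overline U$ are joined by a staircase in $\overline U$.*

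**Proof:** Let $U^\circ$ be the intersection of $U$ with the interior of $Q$ in $\mathbb R^D$. This set is open in $\mathbb R^D$ and dense in $\overline U$. It is connected, because a path in $U$ can be contracted slightly toward an interior point of $Q$.

Let $\mathcal G$ be the set of pairs $(x,z)\in U^\circ\times U^\circ$ that are joined by a staircase in $\overline U$. It contains the diagonal. It is closed in $U^\circ\times U^\circ$, since there are only finitely many orders of the roles.

To see that $\mathcal G$ is open, it suffices to show that each pair in $\mathcal G$ is joined by a staircase in $U$. Indeed, all vertices of a staircase between interior points of $Q$ are interior points of $Q$. Such a staircase therefore lies in $U^\circ$, and it stays there when its endpoints are perturbed.

Take a staircase in $\overline U$ from $x$ to $z$, and let $w=w^k$ be its first vertex outside $U$. Then $0<k<n$, and $w^{k-1}\in U^\circ$ is adjacent to $w$. Choose $w^+\in U$ on the ray from $w$ through $w^{k-1}$, strictly beyond $w^{k-1}$.

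If $\Psi(w^+,w)<0$, then $w^+\to w$ by (F3), and Lemma 2(a) puts $w$ in $U$, which is false. Hence $\Psi(w^+,w)\ge0$, and strict concavity gives $\Psi(w^{k-1},w)>0$. The same reasoning gives $\Psi(w^{k+1},w)\ge0$, since $w^{k+1}\in\overline U$ is equal or adjacent to $w$.

Now exchange the $k$th and $(k+1)$st roles in the order. This changes only the vertex $w$, which becomes $w'=w^{k-1}+w^{k+1}-w$. The two steps concern different roles, so
$$\Psi(w',w)=\Psi(w^{k-1},w)+\Psi(w^{k+1},w)>0.$$
Thus $w\to w'$, and $w'\in U$ by Lemma 2(a). Repeating the exchange at later vertices produces a staircase in $U$.

So $\mathcal G$ is nonempty, open and closed, and it equals $U^\circ\times U^\circ$. The claim for points of $\overline U$ follows by taking limits along a subsequence on which the order is constant. ∎

**Lemma 4** *(a) $K\cap N\subset O$.*

*(b) Every $x\in K$ has a neighborhood $V$ such that any two points of $K\cap V$ are joined by a staircase in $K$.*

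**Proof:** Fix $x\in K$ and let $Q=\{z\in A:\max_i|z_i-x_i|\le\delta\}$. Take $\delta>0$ so small that $Q$ has diameter less than $W$ and does not contain $O$.

(a) Suppose $x\in N$. Choose points $x^k\in O$ converging to $x$, with $\max_i|x^k_i-x_i|<\delta$. Follow a path in $O$ from $x^k$ to a point outside $Q$, and stop at the first point $z^k$ with $\max_i|z^k_i-x_i|=\delta$. Then $x^k$ and $z^k$ lie in one component of $O\cap Q$, so Lemma 3 joins them by a staircase in $K\cap Q$.

Along a subsequence, these staircases converge to a staircase in $K\cap Q$ from $x$ to some $z\ne x$. Its first vertex $w\ne x$ is adjacent to $x$. Since $x$ is an equilibrium and best replies are unique, $w\to x$. Lemma 2(a), applied to the box $A$, gives $x\in O$.

(b) If $x\in O$, take for $V$ a small box contained in $O$. Otherwise $x\notin N$ by (a), so $x\to z$ for some $z\in Q$. Choose an open neighborhood $V\subset Q$ of $x$ such that $x'\to z$ for all $x'\in V$. By Lemma 2(a), every point of $O\cap V$ lies in the same component $U$ of $O\cap Q$ as $z$. Hence $K\cap V\subset\overline U$, and Lemma 3 applies. ∎

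### 2.2 From Small Boxes to Large Ones

The next lemma removes the restriction on the size of the box. We count the empty set as connected.

**Lemma 5** *For every box $Q$, the sets $O\cap Q$ and $K\cap Q$ are connected. If $K\cap Q$ has more than one point, then $O\cap Q$ is dense in it.*

**Proof:** The proof has four steps.

*Step 1. For any box $Q$ and any component $U$ of $O\cap Q$, the set $\overline U$ is open in $K\cap Q$.*

Let $x\in\overline U$, and let $z\in K\cap Q$ be close to $x$. By Lemma 4(b) they are joined by a staircase in $K$. It lies in $Q$, and its steps are shorter than $W$. Applying Lemma 2(b) to each nontrivial step in turn gives $z\in\overline U$.

*Step 2. $O\cap Q$ is connected.*

Let $x,z\in O\cap Q$. For $t\ge0$ define the box
$$Q^t=\{p\in A:\operatorname{dist}(p_i,Q_i)\le t\text{ for all }i\}.$$
Let $t^*$ be the infimum of the $t$ for which $x$ and $z$ lie in one component of $O\cap Q^t$. It is finite, since $Q^t=A$ for large $t$.

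For $t>t^*$, the component of $K\cap Q^t$ containing $x$ also contains $z$. These components are compact, connected and nested. Their intersection is therefore a connected subset of $K\cap Q^{t^*}$ containing $x$ and $z$. Let $U$ be the component of $O\cap Q^{t^*}$ containing $x$. By Step 1, $\overline U$ is both open and closed in $K\cap Q^{t^*}$, so $z\in\overline U$. Since $z\in O\cap Q^{t^*}$, it follows that $z\in U$.

Suppose $t^*>0$. Join $x$ to $z$ by a path in $U$, and apply the map $p\mapsto x+\sigma(p-x)$ with $\sigma<1$ close to one. The new path lies in $O$, because $O$ is open and the old path is compact. It lies in $Q^{\sigma t^*}$, because $x\in Q$ and the distance to a convex set is a convex function. Its endpoint is joined to $z$ by a short segment in $O\cap Q$. This contradicts the definition of $t^*$. So $t^*=0$, and $x$ and $z$ lie in one component of $O\cap Q$.

*Step 3. $K\cap Q$ is connected.*

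For $t>0$ the box $Q^t$ is a neighborhood of $Q$, so $K\cap Q\subset\overline{O\cap Q^t}\subset K\cap Q^t$. By Step 2, $K\cap Q$ is thus the intersection of a nested family of compact connected sets.

*Step 4. Density.*

If $K\cap Q$ has more than one point, it has no isolated points, by Step 3. By Lemma 4(b), each $x\in K\cap Q$ is then adjacent to some $z\in K\cap Q$ with $|z-x|<W$. Lemma 2(b), applied to the box $A$, gives $(x,z)\subset O$. This segment also lies in $Q$. ∎

### 2.3 A Fixed Point

**Lemma 6** *There is a continuous map $\pi:A\to K$ that is the identity on $K$.*

**Proof:** Let $K_k$ be the projection of $K$ on the first $k$ roles, with $K_0$ a single point. For $w\in K_{k-1}$ put
$$\Gamma_k(w)=\{a\in A_k:(w,a)\in K_k\}.$$
This correspondence has nonempty values and a compact graph.

Its values are convex. If $a,a'\in\Gamma_k(w)$, then $K$ meets the box $\{w\}\times[a,a']\times\prod_{i>k}A_i$ in a connected set, by Lemma 5. The projection of that set on role $k$ is a connected subset of $[a,a']$ containing both endpoints, so it is all of $[a,a']$.

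It is also lower hemicontinuous. At a point $w$ where $\Gamma_k(w)$ is a singleton, this follows from compactness of the graph. At any other $w$, Lemma 5 shows that $O\cap Q$ is dense in $K\cap Q$ for $Q=\{w\}\times\prod_{i\ge k}A_i$. So each $a\in\Gamma_k(w)$ is a limit of points $a'$ such that $(w,a',p)\in O$ for some $p$. As $O$ is open, each such $a'$ belongs to $\Gamma_k(w')$ for all $w'\in K_{k-1}$ near $w$.

By the maximum theorem, the point of $\Gamma_k(w)$ nearest to $a\in A_k$ depends continuously on $(w,a)$. Define $\pi_k(x)$ recursively as the point of $\Gamma_k(\pi_1(x),\dots,\pi_{k-1}(x))$ nearest to $x_k$. Then $\pi=(\pi_1,\dots,\pi_n)$ has the required properties. ∎

**Proof of Theorem 1:** Let $b(x)$ be the profile of best replies to $x$. It is continuous in $x$. Choose $\sigma\in(0,1]$ with $\sigma\operatorname{diam}A<W$, and put $f(x)=x+\sigma(b(x)-x)$.

If $x\in N$ then $f(x)=x$, and otherwise $x\to f(x)$. By Lemma 2(a), $f$ maps $K$ into $K$. Brouwer's theorem gives a fixed point $x^*$ of $f\circ\pi:A\to A$. It lies in $K$, so $\pi(x^*)=x^*$, and hence $b(x^*)=x^*$. Thus $x^*\in K\cap N$, and $x^*\in O$ by Lemma 4(a). ∎

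## 3 Persistence in the Small

From here on we assume (C) and (L). Write $r=1-\lambda$ and $\Delta=\operatorname{diam}A$, and let $\operatorname{vol}$ denote Lebesgue measure.

Two features of the chain will be used repeatedly. First, the probability of a success is never more than $1/2$. This is because $q$ is symmetric and, by concavity, $x+\omega$ and $x-\omega$ cannot both be better than $x$. Second, if $X_0=x$ and there is no success before date $j$, then
$$Y_j=x+r^j(Y_0-x),\qquad\text{so that}\qquad|Y_j-x|\le r^j\Delta.\tag{1}$$

**Proposition 7** *There is a $\gamma\in(0,1)$ with the following property. For each $x^*\in N$ and each neighborhood $V$ of $x^*$ there is a $c_V>0$ such that, whenever the initial distribution satisfies $\Pr(X_0\in E)\ge a\operatorname{vol}(E)$ for all Borel sets $E\subset V$,*
$$\Pr(X_t\in V\text{ for }0\le t\le T)\ge a\,c_V\,T^{\gamma-1}\qquad\text{for all }T\ge1.$$

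The idea is as follows. Near $x^*$, a region of volume $1/T$ holds the experimenter for about $T$ periods, and he lands in it directly with probability of order $1/T$. He can also get there by way of intermediate scales, and these extra routes supply the factor $T^\gamma$.

Multiply all payoffs by $1/c$, so that (C) holds with $c=1$, and let $L$ refer to the rescaled payoffs. This does not affect the chain. Translate so that $x^*=0$, and put
$$g_i(x_i)=u_i(0)-u_i(x_i,0_{-i}),\qquad g(x)=\sum_ig_i(x_i).$$
Each $g_i$ is convex and attains its minimum value, zero, at $0$. By (C),
$$0\le g_i(\sigma x_i)\le\sigma g_i(x_i)-\sigma(1-\sigma)|x_i|^2\qquad(0<\sigma<1).$$
Dividing by $\sigma$ and letting $\sigma$ tend to zero gives $g_i(x_i)\ge|x_i|^2$. By (L),
$$\big|u(z,y)-u(x,y)-[g(x)-g(z)]\big|\le L\sum_i|z_i-x_i|\,|y_{-i}|.\tag{2}$$

For $s>0$ let $G_i(s)=\{x_i\in A_i:g_i(x_i)\le s\}$ and $G(s)=\prod_iG_i(s)$. Denote their volumes by $v_i(s)$ and $v(s)$. Since $\sigma G_i(s)\subset G_i(\sigma s)$,
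$$0<v_i(s)\le(2\sqrt s)^{d_i},\qquad v_i(\sigma s)\ge\sigma^{d_i}v_i(s)\quad(0<\sigma\le1).\tag{3}$$

**Lemma 8** *There are constants $c_1,C_1>0$, independent of $x^*$ and $s$, such that from any state in $G(s)\times A$ the probability of no success at dates $1,\dots,j$ is at least $c_1\exp(-C_1jv(s))$.*

**Proof:** See Appendix.

Fix an integer $M\ge1$ so large that $\theta=2^{-M}$ satisfies
$$n\theta+4Ln\sqrt{n\theta}\le\tfrac12.\tag{4}$$
Put $s_k=2^{-k}$, and define the *shells*
$$S_k=\big(G_1(s_k)\setminus G_1(s_{k+1})\big)\times\prod_{i\ne1}G_i(s_{k+M}).$$
A plan in $S_k$ is out of equilibrium mainly in role 1. Correcting that role gains enough to pay for any small change in the others, so every plan sufficiently close to $x^*$ is an improvement.

**Lemma 9** *There is a constant $c_2>0$, independent of $x^*$, such that the following holds for all sufficiently large $k$. From any state in $S_k\times A$, and for any Borel set $E\subset G(s_{k+M})$, the probability that the next success takes the experimenter into $E$ is at least $c_2\operatorname{vol}(E)/v(s_k)$.*

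**Proof:** See Appendix.

**Proof of Proposition 7:** Choose $\bar k$ such that $G(s_{\bar k})\subset V$ and Lemma 9 applies to all $k\ge\bar k$. Terms written $O(1)$ may depend on $x^*$ and $V$, but not on $T$.

*Step 1. Many shells are large.* By (3), the ratio $\rho_k=v_1(s_{k+1})/v_1(s_k)$ lies in $[2^{-d_1},1]$. Call $k$ *good* if $\rho_k\le2^{-1/4}$. For good $k$, (3) gives $\operatorname{vol}(S_k)\ge(1-2^{-1/4})\theta^Dv(s_k)$. Hence
$$\frac{c_2\operatorname{vol}(S_k)}{v(s_k)}\ge c_3:=\min\{1,\ c_2(1-2^{-1/4})\theta^D\}.\tag{5}$$

Let $m>\bar k$, and let $J$ be the number of good $k$ with $\bar k\le k<m$. Then
$$2^{-Jd_1-md_1/4}\le\prod_{k=\bar k}^{m-1}\rho_k=\frac{v_1(s_m)}{v_1(s_{\bar k})}\le2^{-md_1/2+O(1)},$$
so $J\ge m/4-O(1)$. We can therefore select good indices $\bar k\le k_1<\dots<k_l\le m-M$, at least $M$ apart, with $l\ge m/(4M)-O(1)$.

*Step 2. Counting routes.* Consider the sequence consisting of $X_0$ and the plans adopted at the successive successes. For $I\subset\{1,\dots,l\}$, let $H_I$ be the event that the first $|I|$ terms lie in the shells $S_{k_i}$, $i\in I$, in increasing order, and that the next term lies in $G(s_m)$. The selected shells and $G(s_m)$ are pairwise disjoint, so the events $H_I$ are disjoint.

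All later selected shells, and $G(s_m)$, are contained in $G(s_{k_i+M})$. Lemma 9, the strong Markov property and (5) therefore give $\Pr(H_I)\ge a\,c_3^{|I|}v(s_m)$. Summing over $I$,
$$\Pr\Big(\bigcup_IH_I\Big)\ge a(1+c_3)^lv(s_m).$$
Once in $G(s_m)$, the experimenter keeps his plan for $T$ more periods with probability at least $c_1\exp(-C_1Tv(s_m))$. Every plan on these routes belongs to $V$. So the probability in the proposition is at least
$$a\,c_1(1+c_3)^l\,v(s_m)\exp(-C_1Tv(s_m)).\tag{6}$$

*Step 3. Choosing the scale.* For large $T$, let $m$ be the largest integer with $v(s_m)\ge1/T$. By (3), $v(s_m)\le2^Dv(s_{m+1})<2^D/T$. Also $1/T>v(s_{m+1})\ge2^{-(m+1)D}v(1)$, so $m\ge(\log_2T)/D-O(1)$. Thus (6) is at least $a\,c_VT^{\gamma-1}$ for some $c_V>0$, with
$$\gamma=\frac{\log_2(1+c_3)}{4MD}.$$
This exponent does not depend on $x^*$ or $V$. The probability in question is nonincreasing in $T$, so the remaining values of $T$ are covered by reducing $c_V$. ∎

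## 4 Long-Run Behavior

We can now state the main result.

**Theorem 10** *Suppose that the game satisfies (C) and (L), and let $\lambda$ and $q$ be as in Section 1.*

*(a) There is a $\gamma>0$ such that for each $\varepsilon>0$ there is a $C_\varepsilon<\infty$ with*
$$\sum_{t=0}^T\Pr\big(\operatorname{dist}(X_t,N)\ge\varepsilon\big)\le C_\varepsilon T^{1-\gamma}$$
*for all $T\ge1$ and all initial states. With probability one, the fraction of dates $t\le T$ at which $\operatorname{dist}(X_t,N)\ge\varepsilon$ is $o(T^{-\gamma/2})$.*

*(b) From every initial state, $\operatorname{dist}(X_t,N)+|Y_t-X_t|$ converges to zero in probability.*

The paths of Theorem 1 ignore the imitators' lag. The next lemma shows that the chain can follow them all the same, because a run of failures lets the imitators catch up. It also supplies the regeneration property that we need in order to pass from time averages to individual dates. Write $P$ for the transition kernel.

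**Lemma 11** *(a) If $x^0\to\dots\to x^l$ with $l\ge1$, there are open neighborhoods $V_0$ of $x^0$ and $V_l$ of $x^l$, a date $\tau\ge1$, and $a>0$ such that $\Pr(X_\tau\in E)\ge a\operatorname{vol}(E)$ for all Borel sets $E\subset V_l$ and all initial states in $V_0\times A$.*

*(b) Each state $(x,y)$ with $x\notin N$ has a neighborhood $Z$ for which there are $m\ge1$, $\delta>0$ and a probability measure $\nu$ with $P^m(\xi,\cdot)\ge\delta\nu(\cdot)$ for all $\xi\in Z$.*

**Proof:** See Appendix.

We also use the following form of the renewal theorem (Feller (1968), Chapter XIII). Suppose that $f_k\ge0$, $\sum_{k\ge1}f_k\le1$, $e_0=1$, and $e_k=\sum_{j=1}^kf_je_{k-j}$ for $k\ge1$. Then either $e_k$ converges to zero, or the Cesàro averages of $(e_k)$ have a positive limit. Aperiodicity is not required.

**Proof of Theorem 10:** Let $B_\varepsilon=\{x\in A:\operatorname{dist}(x,N)\ge\varepsilon\}$. This set is compact, and we may assume that it is nonempty.

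*Step 1. Long absences from $B_\varepsilon$.* Let $x\in B_\varepsilon$. Theorem 1 gives a path from $x$ to some $x^*\in N$. Apply Lemma 11(a) to this path, and then Proposition 7 with $V=V_l\setminus B_\varepsilon$. We obtain a neighborhood $V_0$ of $x$, a date $\tau_x$ and $a_x>0$ such that, from any state in $V_0\times A$,
$$\Pr(X_t\notin B_\varepsilon\text{ for }\tau_x\le t\le\tau_x+T)\ge a_xT^{\gamma-1}\qquad(T\ge1).$$
Cover $B_\varepsilon$ by finitely many of these neighborhoods, and let $\tau$ be the largest of their dates. Using the bound with $T+\tau$ in place of $T$, we find $a>0$ such that, from any state in $B_\varepsilon\times A$,
$$\Pr(X_t\notin B_\varepsilon\text{ for }\tau\le t\le\tau+T)\ge aT^{\gamma-1}\qquad(T\ge1).\tag{7}$$

*Step 2. Proof of (a).* For $s=0,\dots,T$ let
$$F_s=\{X_s\in B_\varepsilon,\text{ and }X_t\notin B_\varepsilon\text{ for }s+\tau\le t\le s+\tau+T\}.$$
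If $F_s$ occurs, then no $F_{s'}$ with $s+\tau\le s'\le T$ does. So at most $\tau$ of these events occur. By (7) and the Markov property,
$$aT^{\gamma-1}\sum_{s=0}^T\Pr(X_s\in B_\varepsilon)\le\sum_{s=0}^T\Pr(F_s)\le\tau.$$
This is the first claim of (a).

Let $n_T$ be the number of dates $t\le T$ with $X_t\in B_\varepsilon$. The series $\sum_k2^{-k(1-\gamma/2)}n_{2^k}$ has finite expectation, so its terms tend to zero almost surely. Since $n_T$ is nondecreasing, the second claim follows.

*Step 3. Convergence of the experimenter's plan.* Cover $B_\varepsilon\times A$ by finitely many sets $Z$ as in Lemma 11(b), each contained in $B_{\varepsilon/2}\times A$. It suffices to show that $P^t(\xi,Z)$ tends to zero for each such $Z$ and each state $\xi$.

Put $\chi=\delta\mathbf 1_Z$ and $R(\xi,\cdot)=P^m(\xi,\cdot)-\chi(\xi)\nu(\cdot)$. Then $R$ is a nonnegative kernel with $R1=1-\chi$, so $\sum_{j\ge1}R^{j-1}\chi\le1$. Define $e_0=1$ and, for $k\ge1$,
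$$f_k=\nu R^{k-1}\chi,\qquad e_k=\nu P^{m(k-1)}\chi.$$
Induction on $k$ gives the first-regeneration decomposition
$$P^{m(k-1)}\chi(\xi)=\sum_{j=1}^kR^{j-1}\chi(\xi)\,e_{k-j}.\tag{8}$$
Integrating (8) against $\nu$ shows that $(e_k)$ and $(f_k)$ satisfy the hypotheses of the renewal theorem.

By part (a), applied to $\varepsilon/2$, the Cesàro averages of $(e_k)$ tend to zero. Hence $e_k$ tends to zero. Dominated convergence in (8) shows that $P^{mk}(\xi,Z)$ tends to zero for every $\xi$. For $0\le j<m$, the same then holds for
$$P^{mk+j}(\xi,Z)=\int P^j(\xi,d\xi')\,P^{mk}(\xi',Z).$$
Thus $\Pr(X_t\in B_\varepsilon)$ tends to zero.

*Step 4. The imitators.* The set $N$ has volume zero, because it lies in the graph of the continuous best-reply function of role 1. The density of a trial plan is at most $\bar q$, so
$$\Pr(\text{success at }t)\le\Pr(X_t\in B_\varepsilon)+\bar q\operatorname{vol}(A\setminus B_\varepsilon).$$
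Letting $t$ tend to infinity and then $\varepsilon$ to zero shows that the left side tends to zero. So for any fixed $j$, with probability tending to one, there is no success at dates $t-j+1,\dots,t$. On that event $|Y_t-X_t|\le r^j\Delta$ by (1). Since $j$ is arbitrary, (b) follows. ∎

Finite games are covered once mixing is subject to a control cost.

**Corollary A** *Take any finite $n$-player game in which each player has at least two pure strategies, and fix $\mu>0$. Let $A_i$ be the simplex of mixed strategies in role $i$, viewed in its affine hull. Let $u_i$ be the expected payoff plus $\mu$ times the entropy of $x_i$. Then the conclusions of Theorem 10 hold with $N$ equal to the set of logit equilibria with precision $1/\mu$.*

**Proof:** Entropy is continuous and strongly concave on the simplex, which gives (C). It cancels in (L), and the remaining terms are multilinear. The Nash equilibria of the perturbed game are the logit equilibria of McKelvey and Palfrey (1995). ∎

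## 5 Discussion

### 5.1 Model Variations

*Almost sure convergence*

The instability found in [GR] also occurs with roles, so Theorem 10(b) cannot be strengthened to almost sure convergence. Take $n=2$, $A=[-1,1]^2$, $\lambda=1$, a uniform search window, and
$$u_1(x)=-(x_1-x_2)^2,\qquad u_2(x)=-(x_2+x_1)^2.$$
The origin is the only equilibrium. Identify $x$ with the complex number $x_1+\mathrm ix_2$. Since $Y_t=X_{t-1}$, the plans that beat $x$ form the open disk with center $-\mathrm ix$ and radius $\sqrt2|x|$.

For small $x\ne0$, this disk lies inside both $A$ and the window. The next plan adopted is then $x\zeta$, where $\zeta$ is uniform on the disk with center $-\mathrm i$ and radius $\sqrt2$. The average of $\log|\zeta|$ over a circle of radius $\rho$ about $-\mathrm i$ is $\log\max\{\rho,1\}$. Therefore
$$E\log|\zeta|=\int_0^{\sqrt2}\rho\log\max\{\rho,1\}\,d\rho=\tfrac12\log2-\tfrac14>0.$$
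Observed at successes, $\log|X_t|$ thus behaves near the origin as a random walk with positive drift. If $X_0\ne0$, the experimenter almost surely never hits the origin, and he leaves a fixed small disk around it after every visit. So $X_t$ converges to the equilibrium in probability, although almost no sample path does.

*Symmetric games without roles*

The chain can be defined for any payoff function $u(x,y)$, but concavity alone is then not enough. Let $A$ be the disk of radius 3 in $\mathbb R^2$, let $\lambda=1$, and let $u(x,y)=-|x-b(y)|^2$. On the ring $1\le|y|\le3$, put
$$b(y)=y+\tfrac18\big[(2-|y|)\,e+\varphi(|y|)\,e^\perp\big],\qquad\varphi(\rho)=\max\{0,\,1-2|\rho-2|\}.$$
Here $e=y/|y|$, and $e^\perp$ is $e$ rotated through a right angle. Extend $b$ to a Lipschitz map of $A$ into itself. Then $u$ satisfies the analogues of (C) and (L). The symmetric equilibria are the fixed points of $b$, and none lies in the ring.

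The plans that beat $y$ form the open disk centered at $b(y)$ whose boundary passes through $y$. If $3/2\le|y|\le5/2$, this disk lies within distance $1/2$ of $y$. Elsewhere in the ring $\varphi$ vanishes, and the points of the disk have norms between $|y|$ and $|y|+(2-|y|)/4$. In both cases the disk is contained in the ring. An experimenter who starts in the ring therefore never leaves it, and he stays a positive distance from every symmetric equilibrium.

*Weights on the roles*

The roles need not be equally likely. Any positive probabilities amount to a rescaling of the $u_i$, which preserves $N$, (C) and (L).

*What is not settled*

The exponent $\gamma$ and the constants $C_\varepsilon$ depend on the game and on the parameters of the process, and they may be very poor. Theorem 10 makes no claim of computational efficiency. It does not cover the unperturbed mixed extension of a finite game, where (C) fails, or several experimenters who hold different plans. It also leaves open how time is divided among multiple equilibria. We expect the answer to depend on which of them has the heaviest tail of escape times, but we have not proved this.

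### 5.2 Related Literature

The process, and the observation that infinite expected escape times can reconcile instability with convergence in probability, are due to [GR]. Gale and Rosenthal (2001) extend the analysis to almost all parameter values of the same game, and locate the boundary between almost sure and weak convergence. Both papers treat a scalar quadratic game without roles on an unbounded action space, so their theorems are not formally special cases of ours. Their method rests on irreducibility and on explicit calculation along a line. Our chain need not be irreducible, and Theorem 1 takes the place of that property.

The closest results for more general games concern random better replies by separate players. Friedman and Mezzetti (2001) obtain convergence in games with the weak finite improvement property, which include generic continuous two-player quasi-concave games. Dindoš and Mezzetti (2006) treat aggregative games under sign conditions on the slopes of best replies. They also give a two-player example in which the dynamics fail to converge. Theorem 1 is a form of weak acyclicity for improvements that are averaged over roles, and it holds for any number of players and any dimension, without genericity. Yongacoglu, Arslan, Pavel and Yüksel (2024) prove a universal path theorem of a different kind for finite games. There a dissatisfied player may switch to any strategy, whereas each of our steps must be profitable.

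For concave games, convergence of gradient, best-reply and payoff-based rules has generally been proved under further structure, such as monotonicity or a potential. See Rosen (1965), Mertikopoulos and Zhou (2019), and Bervoets, Bravo and Faure (2020). Barakat (2026) obtains almost sure convergence from pairwise comparisons in ordinal potential games. Ghosh (2026) shows that continuous best-response dynamics can have attracting cycles even in smooth, strongly monotone games. The relaxation method of Uryas'ev and Rubinstein (1994) is also driven by the Nikaido–Isoda function, and it needs convexity conditions on that function which we do not impose.

Hart and Mas-Colell (2003) and Milionis, Papadimitriou, Piliouras and Spendlove (2023) prove that broad classes of deterministic dynamics cannot converge in all games. Stochastic rules can do better. Examples for finite games are given by Foster and Young (2006), Hart and Mas-Colell (2006), Germano and Lugosi (2007), and Young (2009). These rules are uncoupled across the $n$ players, which ours is not. On the other hand, their guarantees for general games involve a tolerance, a small rate of experimentation, or parameters that change over time. The present process has fixed and arbitrary parameters, and its limit set consists of exact equilibria of the concave game.

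Several of our techniques have older sources. Arguing with staircases and with properties that survive projection is reminiscent of the lopsided sets of Lawrence (1983); see also Bandelt, Chepoi, Dress and Koolen (2006). The passage from small boxes to large ones is in the spirit of the Tietze–Nakajima theorem, that a closed, connected, locally convex set is convex. The basic $1/T$ tail in Section 3 is the one that gives record times an infinite mean (Chandler (1952)). The decomposition (8) comes from the splitting technique of Nummelin (1978).

## Appendix

**Proof of Lemma 8**

Put $\Lambda=L\sqrt n$. Let $x\in G(s)$, $|y-x|\le\eta$, and $u(z,y)>u(x,y)$. By (2) and the inequality $|p|^2\le g(p)$,
$$g(z)<g(x)+\Lambda(|z|+|x|)|y|\le\tfrac32g(x)+\tfrac12g(z)+\Lambda^2|y|^2.$$
Since $|y|^2\le2g(x)+2\eta^2$ and $g(x)\le ns$, it follows that
$$g(z)<(3+4\Lambda^2)(g(x)+\eta^2)\le\kappa\max\{s,\eta^2\},\qquad\kappa=(3+4\Lambda^2)(n+1).$$
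So every plan that beats $x$ against $y$ lies in $G(\kappa\max\{s,\eta^2\})$. By (3), this set has volume at most $\kappa^D[v(s)+(2\eta)^D]$.

Let $p_t$ be the probability of a success at date $t$, given that there has been none before. By (1),
$$p_t\le\bar q\kappa^D\big[v(s)+(2\Delta)^Dr^{tD}\big].$$
Also $p_t\le1/2$, so $1-p_t\ge e^{-2p_t}$. Multiplying over $t=1,\dots,j$ proves the lemma, with $C_1=2\bar q\kappa^D$ and $c_1=\exp\big(-C_1(2\Delta)^D/(1-r^D)\big)$. ∎

**Proof of Lemma 9**

Write $s=s_k$, so that $s_{k+M}=\theta s$. Let $x\in S_k$, $z\in G(\theta s)$ and $|y-x|\le\sqrt{\theta s}$. Then $g(x)>s/2$ and $g(z)\le n\theta s$.

For role 1 we have $|z_1-x_1|\le2\sqrt s$ and $|y_{-1}|\le2\sqrt{n\theta s}$. For every other role $i$ we have $|z_i-x_i|\le2\sqrt{\theta s}$ and $|y_{-i}|\le2\sqrt{ns}$. Each term of the sum in (2) is thus at most $4s\sqrt{n\theta}$. By (4),
$$u(z,y)-u(x,y)>s\big(\tfrac12-n\theta-4Ln\sqrt{n\theta}\big)\ge0.$$
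Moreover $|z-x|\le2\sqrt{ns}<W$ when $k$ is large.

Let $j_k$ be the least $j\ge1$ with $r^j\Delta\le\sqrt{\theta s}$. If there is no success before a date $j\ge j_k$, then by (1) every trial plan in $E$ is accepted at that date. Since $S_k\subset G(s)$, Lemma 8 shows that the probability we want is at least
$$\underline q\operatorname{vol}(E)\sum_{j\ge j_k}c_1e^{-C_1(j-1)v(s)}\ \ge\ \frac{c_1\underline q\operatorname{vol}(E)}{C_1v(s)}\,e^{-C_1j_kv(s)}.$$
Now $j_k=O(k)$, while $v(s_k)\le2^D2^{-kD/2}$. The last factor therefore exceeds $1/2$ for large $k$, and we may take $c_2=c_1\underline q/(2C_1)$. ∎

**Proof of Lemma 11**

(a) By continuity, there are open neighborhoods $V_j$ of $x^j$ and a number $\eta>0$ such that
$$|z-x|<W\quad\text{and}\quad u(z,y)>u(x,y)$$
whenever $1\le j\le l$, $x\in V_{j-1}$, $z\in V_j$ and $|y-x|\le\eta$. Choose $h\ge1$ with $r^h\Delta\le\eta$, and put $\beta=2^{1-h}\underline q$.

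Start from any state in $V_{j-1}\times A$, and let $E\subset V_j$ be a Borel set. By (1), the probability of $h-1$ failures followed by a success that lands in $E$ is at least $\beta\operatorname{vol}(E)$. Chaining $l$ such blocks proves (a), with $\tau=lh$ and $a=\beta^l\prod_{j=1}^{l-1}\operatorname{vol}(V_j)$.

(b) The set $N$ is closed, and the improvements on $x$ form an open set whose closure contains $x$. We can therefore choose $x\to x^1\to x^2$ with $x^1$ and $x^2$ in the interior of $A$ in $\mathbb R^D$. Take $V_0,V_1,V_2$, $h$ and $\beta$ as in (a), with $V_1$ and $V_2$ open balls.

Start from $\xi=(x',y')\in V_0\times A$, and put $\psi(\xi)=x'+r^h(y'-x')$. Suppose that the only successes up to date $2h$ occur at dates $h$ and $2h$, and that they land at $z^1$ and $z^2$. Then (1) gives
$$\Phi_{2h}=\big(z^2,\ (1-r^h)z^1+r^h\psi(\xi)\big).$$
The distribution of $(z^1,z^2)$ on this event dominates $\beta^2$ times Lebesgue measure on $V_1\times V_2$. Since $0<1-r^h\le1$, the law of $\Phi_{2h}$ dominates $\beta^2$ times Lebesgue measure on
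$$V_2\times\big((1-r^h)V_1+r^h\psi(\xi)\big).$$
The map $\psi$ is continuous. So, as $\xi$ ranges over a small enough neighborhood $Z$ of $(x,y)$, these sets all contain a common nonempty open set. Let $\nu$ be the uniform distribution on that set, let $\delta$ be $\beta^2$ times its volume, and put $m=2h$. ∎
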